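# Taylorized Classifiers: Higher-Order Training Can End at Chance Accuracy under the Cross-Entropy Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylorized training (Bai et al., 2020) replaces a neural network by its $k$-th order Taylor expansion at initialization. For the squared loss and a fixed time horizon, it follows a two-layer network of width $m$ with error $O(m^{-k/2})$. We show that under the cross-entropy loss, raising the order can eventually destroy a classifier that linearized training gets right.

We study the same bias-free two-layer model, with the softplus, GELU or SiLU activation, on tasks with a continuous input distribution that are symmetric under $(x,y)\mapsto(-x,-y)$. At every width and every order $k\ge2$, *any* method that drives the Taylorized training loss to zero drives the test error to $1/2$. We then give a linearly separable example, with softplus, large width and linearly independent training inputs, in which gradient flow does exactly this, while linearized and full training both reach test error $0$. In this example we prove matching upper and lower bounds on the approximation error in parameter space. We also show that the Taylorized classifier stops being error-free at time $e^{\Theta(\sqrt m)}$, with constants that do not depend on $k\geq 2$.

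## 1 Introduction

A wide neural network can be trained in a regime where it behaves like its linearization (Jacot et al., 2018; Lee et al., 2019; Chizat et al., 2019). Networks of practical size perform much better than their linearizations, and a natural response is to keep more terms of the expansion. Bai et al. (2020) call this *Taylorized training*. In their experiments the test accuracy rises steadily from order $1$ to order $4$. They support this with an $O(m^{-k/2})$ coupling bound for two-layer networks, and they ask whether the coupling lasts for the entire trajectory and what happens as $k\to\infty$.

Their theorem concerns the squared loss, whereas their experiments use the cross-entropy loss. The difference matters for a polynomial model. Cross-entropy can only be driven to zero by sending the weights to infinity, so the term of highest degree, which was added as the smallest correction, eventually becomes the largest.

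We work out the consequences in the two-layer model of Bai et al. (2020), which has no biases and a fixed top layer. Our contributions are the following.

- **Chance accuracy at every order $k\ge2$.** For softplus, GELU and SiLU, on any sign-symmetric task with an input density, the test error of the order-$k$ model tends to $1/2$ as the weights go to infinity, uniformly over directions (Theorem 1). This holds for every width, training set and optimizer. It applies to vanishing weight decay, where for $k\ge3$ the top layer may be trained as well (Corollary 2).
- **A separation under gradient flow.** On a two-cluster task, a wide softplus network and its linearization reach test error $0$ in constant time and keep it. Every order $k\ge2$ reaches training loss $0$ and test error $1/2$ in the limit (Theorem 3). The training inputs must be pairwise non-parallel for $k=2$ and linearly independent for $k\ge3$.
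- **Matching bounds before the failure.** In the same example, with linearly independent inputs, the largest parameter error up to time $t\le e^{c\sqrt m}$ is $(\Theta(\log(1+t)))^{k+1}m^{-k/2}$, with constants free of $k$ (Theorem 4).
- **Large orders fail without symmetry.** For softplus or tanh networks with biases, at fixed width and input dimension at least $3$, the test error at large weights tends to $1/2$ as $k\to\infty$ on every task with an input density (Theorem 5).

**Organization.** Section 2 fixes the model and Section 3 explains the mechanism. Section 4 states the results, and Section 5 discusses earlier work. All proofs are in the appendix.

**An illustration.** The table shows the test behavior in the example of Theorems 3 and 4, under the NTK parameterization.

| Model | $C\le t\le e^{c\sqrt m}$ | $t\ge e^{C\sqrt m}$ | $t\to\infty$ |
|---|---|---|---|
| Full network | error $0$ | error $0$ | error $0$ |
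| Linearized ($k=1$) | error $0$ | error $0$ | error $0$ |
| Any order $k\ge2$ | error $0$ | wrong on $-x_i$ for every training input $x_i$ | error $\to1/2$ |

## 2 Preliminaries

Inputs lie on the unit sphere $\mathbb S^{d-1}$ with $d\ge2$, and labels lie in $\{\pm1\}$. The network is
$$f_W(x)=\frac{\kappa}{m}\sum_{r=1}^m a_r\,\sigma(w_r^\top x),\qquad 1\le\kappa\le\sqrt m .$$
The choice $\kappa=\sqrt m$ is the NTK parameterization used by Bai et al. (2020), and $\kappa=1$ is the mean-field parameterization. We measure weights in the norm $\|W\|^2=\frac1m\sum_r\|w_r\|_2^2$, so that $\|W\|_F=\sqrt m\,\|W\|$.

**Initialization and training.** We draw $a_r\sim\mathrm{Unif}\{\pm1\}$ and $w_{r,0}\sim N(0,I_d)$ independently. The $a_r$ stay fixed unless we say otherwise. With $\Delta_r=w_r-w_{r,0}$, the order-$k$ Taylorized model is
$$f^{(k)}_W(x)=\frac\kappa m\sum_{r=1}^m a_r\,p_k(w_{r,0}^\top x,\ \Delta_r^\top x),\qquad p_k(z,u)=\sum_{j=0}^k\frac{\sigma^{(j)}(z)}{j!}u^j .$$
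Given examples $(x_i,y_i)_{i\le n}$, it is trained from $W_0$ by gradient flow on the binary cross-entropy loss:
$$\dot W^{(k)}_t=-\frac m{\kappa^2}\nabla L^{(k)}(W_t^{(k)}),\qquad L^{(k)}(W)=\sum_{i=1}^n\log\big(1+e^{-y_if^{(k)}_W(x_i)}\big).$$
Full training $W_t$ is defined in the same way from $f_W$. We write $f_t$ and $f^{(k)}_t$ for the trained models. The flows exist for all time because the losses are bounded below.

**Test error.** A *task* is a distribution $\mathcal D$ of $(x,y)$ whose input marginal has a density on the sphere. It is *symmetric* if $(-x,-y)$ also has law $\mathcal D$. Examples include a halfspace through the origin with uniform inputs, and two opposite clusters. The test error is
$$\mathrm{err}(f)=\mathbb P_{\mathcal D}\big(yf(x)\le0\big).$$

## 3 Taylorized Training and Its Limitations

### 3.1 Coupling under the squared loss

For a smooth activation and a full-rank NTK, Bai et al. (2020) bound the distance between full and Taylorized training by $O(m^{-k/2})$ on any fixed time interval. The squared loss can be minimized while each neuron moves by only $O(m^{-1/2})$. Each further order therefore gains a factor $m^{-1/2}$ in the bound.

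### 3.2 The top-degree term under the cross-entropy loss

If $W-W_0$ goes to infinity in a direction $U=(U_1,\dots,U_m)$, then $f_W^{(k)}$, after rescaling, tends to
$$H_U(x)=\frac{\kappa}{m\,k!}\sum_{r=1}^m a_r\,\sigma^{(k)}(w_{r,0}^\top x)\,(U_r^\top x)^k. \tag{1}$$
Softplus, GELU and SiLU satisfy $\sigma(z)-\sigma(-z)=z$. Hence $\sigma^{(k)}$ has the parity of $k$ when $k\ge2$, and $H_U$ is an *even* function of $x$, for odd and even $k$ alike. An even function is useless on a symmetric task. The full and linearized networks escape this argument because they grow only linearly in the weights, so their odd part can keep pace with their even part.

Two obstacles stand between this observation and a theorem. First, the neurons in (1) might cancel, letting the weights escape along a direction in which the useful linear term survives. We show that almost surely no such direction exists. Second, the Taylorized loss is non-convex, so gradient flow might stall or never leave the regime where the linear term dominates. In our example we rule this out by finding neurons that grow rapidly however the loss weights the examples.

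## 4 Theoretical Results

### 4.1 Chance accuracy at large weights

**Assumption A.** The activation $\sigma$ is real analytic, and $\sigma''$ is a nonzero even Schwartz function.

Softplus $\log(1+e^z)$, GELU and SiLU all satisfy Assumption A.

**Theorem 1 (Chance accuracy).** *Under Assumption A, fix any width $m\ge1$. Almost surely over the initialization, for every $k\ge2$ and every symmetric task,*
$$\lim_{\|W\|\to\infty}\mathrm{err}\big(f^{(k)}_W\big)=\frac12 .$$
*In particular, on any training set, every sequence of weights along which $L^{(k)}\to0$ has test error tending to $1/2$.*

The theorem does not refer to an optimizer, so it covers minibatches and large learning rates. It also covers training sets augmented with the mirror images $(-x_i,-y_i)$. The next result shows that zero loss is approachable once the width is linear in $n$.

**Corollary 2 (Vanishing weight decay).** *Under Assumption A, let $k\ge2$, let the training inputs be pairwise non-parallel, and let $m\ge4n$. The following holds with probability at least $1-e^{-m/8}$. As $\lambda\downarrow0$, any minimizers of $L^{(k)}(W)+\lambda\|W\|^2$ have training loss tending to $0$, and test error tending to $1/2$ on every symmetric task. For $k\ge3$, the same holds when both layers are expanded, trained and penalized.*

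### 4.2 A separation under gradient flow

**Problem setup.** In the *two-cap task*, $y$ is uniform on $\{\pm1\}$, and $yx$ is independent of $y$ and uniform on $\{\xi\in\mathbb S^{d-1}:\xi_1\ge4/5\}$. This task is symmetric and linearly separable. We take $\sigma$ to be softplus and fix a training set in the support of the task. An i.i.d. sample almost surely has pairwise non-parallel inputs, and linearly independent inputs if $n\le d$.

In the next two theorems, $\delta\in(0,1)$ is arbitrary. The positive constants $c,C,m_0$ depend only on $\delta$ and the training set. They do not depend on $k$, $m$, $\kappa$ or $t$, so the order may grow with the width.

**Theorem 3 (Higher order is worse than first order).** *Let $k\ge2$ and $m\ge m_0$. Assume that the training inputs are pairwise non-parallel if $k=2$, and linearly independent if $k\ge3$. With probability at least $1-\delta$:*

*(a) $\mathrm{err}(f_t)=\mathrm{err}(f^{(1)}_t)=0$ for all $t\ge C$.*

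*(b) $L^{(k)}(W^{(k)}_t)\to0$ and $\mathrm{err}(f^{(k)}_t)\to1/2$ as $t\to\infty$.*

*(c) For all $t\ge e^{C\kappa}$, the model $f_t^{(k)}$ is right on every training example $(x_i,y_i)$ and wrong on every mirror image $(-x_i,-y_i)$.*

In the limit, Taylorized and full training therefore disagree on half of all test inputs, while linearized and full training agree on all of them. In the mean-field parameterization, the failure in part (c) sets in after a constant time.

### 4.3 How long the approximation lasts

**Theorem 4 (Matching bounds on the approximation error).** *In the same setup, let the training inputs be linearly independent, and let $k\ge1$ and $m\ge m_0$. Put $h_t=\log(1+t)/\kappa$. With probability at least $1-\delta$, for all $t$ with $h_t\le c$,*
$$(c\,h_t)^{k+1}\le\sup_{t'\le t}\big\|W_{t'}-W^{(k)}_{t'}\big\|\le(C\,h_t)^{k+1},\qquad \sup_{x\in\mathbb S^{d-1}}\big|f_t(x)-f^{(k)}_t(x)\big|\le\kappa\,(C\,h_t)^{k+1}.$$
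*If also $t\ge C$, then $\mathrm{err}(f^{(k)}_t)=0$.*

In the NTK parameterization, the first bound reads
$$\frac{(c\log(1+t))^{k+1}}{m^{k/2}}\ \le\ \sup_{t'\le t}\big\|W_{t'}-W^{(k)}_{t'}\big\|_F\ \le\ \frac{(C\log(1+t))^{k+1}}{m^{k/2}} .$$
The parameter-space rate of Bai et al. (2020) thus carries over to cross-entropy in this example. Neither its power of $m$ nor its exponential dependence on $k$ can be improved there.

Together with Theorem 3(c), this places the last time at which the order-$k$ classifier is error-free between $e^{c\sqrt m}$ and $e^{C\sqrt m}$, for each $k\ge2$. Raising the order can change only the constant in this exponent.

### 4.4 Biases and general tasks

Theorem 1 relies on parity. At large orders a second effect takes its place: $\sigma^{(k)}$ oscillates rapidly, and so does the sign of (1).

**Theorem 5 (Large orders).** *Let $d\ge3$, fix $m$, and let $\sigma$ be softplus or $\tanh$. Give each neuron a bias $b_r$, initialized from $N(0,1)$, and expand in $\theta=(W,b)$. Almost surely, for every task, symmetric or not,*
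$$\lim_{k\to\infty}\ \limsup_{\|\theta\|\to\infty}\ \Big|\mathrm{err}\big(f^{(k)}_\theta\big)-\frac12\Big|=0 .$$

## 5 Related Work

**Training beyond linearization.** Higher-order corrections to NTK dynamics are developed by Huang & Yau (2020) and Dyer & Gur-Ari (2020). Quadratic models can improve sample complexity (Bai & Lee, 2020; Nichani et al., 2022) and reproduce effects of large learning rates (Zhu et al., 2024). Vyas et al. (2022) find empirically that a higher-order analogue of the NTK still misses the scaling law of the network. We know of no earlier result in which every higher order ends at chance on a task that the first order solves.

**Linearization under the cross-entropy loss.** Ji & Telgarsky (2020) analyze the logistic loss in the kernel regime. Plenk et al. (2026) couple a network to its linearization for all time when a ridge penalty is present. Without a penalty, Yu et al. (2025) show that the empirical NTK eventually departs from its limit. For diagonal linear networks, Moroshko et al. (2020) show that the kernel regime ends at a loss level set by the initialization scale. These works compare a network with its first-order model, whose predicted labels remain correct in our example.

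**Implicit bias of non-homogeneous models.** The principle that the highest degree governs late training is due to earlier work. See Nacson et al. (2019), Katzhendler et al. (2026), and especially Cai et al. (2025), which is closest to ours. Cai et al. prove convergence to a KKT point of the margin problem for the top-degree term, assuming that the flow reaches a strongly separating state. Theorem 1 covers every direction of escape, and Theorem 3 starts from the random initialization. The last step of our proof for $k=2$ adapts the margin monotonicity argument of Lyu & Li (2020).

**Other ingredients.** That bias-free two-layer ReLU networks are linear plus even is known (Basri et al., 2019; Zhang et al., 2025). The two-cap task is orthogonally separable in the sense of Phuong & Lampert (2021). The oscillation of high derivatives behind Theorem 5 is classical (see Berry, 2005).

## 6 Conclusion

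In our example, a higher Taylor order gives an exponentially better approximation for a long initial period, and then yields a classifier no better than a coin. For the cross-entropy loss, a general guarantee over the entire trajectory is therefore impossible at every order $k\ge2$, even one that asks only for approximate agreement of predicted labels.

These results concern two-layer networks late in training. They do not contradict the finite-time experiments of Bai et al. (2020) on deep networks, or their theorem for the squared loss. We have not bounded the time at which the test error comes close to $1/2$, and our width threshold $m_0$ can grow exponentially in $n$ or faster. It remains open whether Theorem 3 holds for $k\ge3$ when $n>d$, and how small orders behave with biases or greater depth.

## Appendix A: Proofs of Theorem 1 and Corollary 2

Fix $k\ge2$ and put $\psi=\sigma^{(k)}$. By Assumption A, $\psi$ is analytic and rapidly decreasing, and $\psi(-z)=(-1)^k\psi(z)$. It is not identically zero, since a nonzero Schwartz function is not a polynomial. Fix $z_0$ with $\psi(z_0)\ne0$.

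**Lemma 6 (Neurons cannot cancel).** *For almost every $(w_1,\dots,w_m)$ the following holds. If $Q_1,\dots,Q_m$ are homogeneous polynomials of degree $k$ and $\sum_r\psi(w_r^\top x)Q_r(x)=0$ on $\mathbb S^{d-1}$, then every $Q_r$ is zero.*

*Proof.* Consider the products of the functions $\psi(w_r^\top x)$ with the monomials of degree $k$. Their Gram determinant in $L^2(\mathbb S^{d-1})$ is real analytic in $(w_1,\dots,w_m)$. It therefore suffices to find one point at which the conclusion holds.

Take pairwise non-parallel unit vectors $\omega_r$, and put $w_r=\lambda\omega_r$ with $\lambda$ large. For each $r$ choose a unit vector $e_r\perp\omega_r$ with $\omega_{r'}^\top e_r\ne0$ for all $r'\ne r$. Let $B_r\subset\mathbb R^d$ be the ball with center $e_r+z_0\omega_r/\lambda$ and radius $\eta/\lambda$, for a small fixed $\eta>0$. For $\xi\in B_r$ and $x=\xi/\|\xi\|_2$, we have, uniformly as $\lambda\to\infty$,
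$$|\psi(w_r^\top x)|\ge|\psi(z_0)|/2,\qquad \psi(w_{r'}^\top x)=o(\lambda^{-k})\quad(r'\ne r).$$

Suppose that a nontrivial relation holds. Normalize it so that every $|Q_{r'}|$ is at most $1$ on the unit ball, with equality attained by some $Q_r$. By homogeneity, $\sum_{r'}\psi(w_{r'}^\top x)Q_{r'}(\xi)=0$. Hence $\sup_{B_r}|Q_r|=o(\lambda^{-k})$, uniformly over such relations.

A polynomial of degree at most $k$ that is bounded by $M$ on a ball of radius $\rho\le1$ is bounded by $C_{k,d}M\rho^{-k}$ within distance $3$ of the center. This follows from rescaling and the equivalence of norms. Thus $Q_r=o(1)$ on the unit ball, a contradiction for large $\lambda$. ∎

**Proof of Theorem 1.** Almost surely, Lemma 6 holds at $W_0$ for all $k\geq2$. Then for every $U\ne0$, the function $H_U$ in (1) is not identically zero. It is analytic on the connected sphere, so it vanishes only on a null set. It is also even. On a symmetric task, $yH_U(x)$ is therefore symmetrically distributed and almost surely nonzero, which gives $\mathbb P(yH_U(x)<0)=1/2$.

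Let $W_j$ be any sequence with $R_j=\|W_j-W_0\|\to\infty$. Every subsequence has a further subsequence along which $(W_j-W_0)/R_j$ converges to some $U\neq0$. Along it, $R_j^{-k}f^{(k)}_{W_j}\to H_U$ pointwise, so the test error tends to $1/2$ by dominated convergence. This proves the limit.

Finally, $L^{(k)}$ is positive and continuous, so $L^{(k)}\to0$ forces $\|W\|\to\infty$. ∎

**Proof of Corollary 2.**

**Step 1: the top term can separate the data.** The functions $w\mapsto\psi(w^\top x_i)$ are linearly independent. To isolate the $i$-th one, choose $\omega\perp x_i$ with $\omega^\top x_j\neq0$ for all $j\ne i$, and let $w=z_0x_i+R\omega$ with $R\to\infty$. By analyticity, the symmetric i.i.d. vectors $X_r=(a_r\psi(w_{r,0}^\top x_i))_{i\le n}$ put no mass on any hyperplane through the origin.

Wendel (1962) showed that $m$ such vectors lie in a common half-space through the origin with probability $2^{1-m}\sum_{j<n}\binom{m-1}{j}$. For $m\ge4n$, this is at most $e^{-m/8}$ by Hoeffding's inequality. Outside this event, the nonnegative combinations of the $X_r$ cover $\mathbb R^n$.

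Choose $\omega$ with $\omega^\top x_i\ne0$ for all $i$, and then $t_r\ge0$ with $\sum_rt_rX_{ri}=y_i(\omega^\top x_i)^{-k}$. The direction $U_r=t_r^{1/k}\omega$ satisfies $y_iH_U(x_i)>0$ for all $i$. So $\inf L^{(k)}=0$, and the losses of the penalized minimizers tend to $0$. Theorem 1 gives the first claim.

**Step 2: both layers.** If we expand in $\theta=(a,W)$, the degree-$k$ part gains terms proportional to
$$(a_r-a_{r,0})\,\sigma^{(k-1)}(w_{r,0}^\top x)\,(\Delta_r^\top x)^{k-1}.$$
These are even in $x$ when $k\ge3$.

As before, the loss of a minimizer $\theta_\lambda$ tends to $0$, so $R=\|\theta_\lambda\|\to\infty$. The point $\theta_\lambda$ minimizes the loss over the ball of radius $R$. Comparing it with the point at distance $R/2$ from $\theta_0$ in the direction of Step 1 shows that its loss is at most $ne^{-\gamma R^k}$, for some $\gamma>0$ and all large $R$. Its training margins are therefore at least $\gamma R^k/2$ for large $R$.

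In any limiting direction of $\theta_\lambda$, the degree-$k$ part is thus nonzero at $x_1$. It is analytic and even, so the argument for Theorem 1 applies. ∎

## Appendix B: Proof of Theorem 3

### B.1 Taylor polynomials of softplus

Let $g(z)=\sigma'(z)=1/(1+e^{-z})$ and $p_k'=\partial_up_k$. Then $p'_k(z,\cdot)$ is the Taylor polynomial of $g$ at $z$ of degree $k-1$.

**Lemma 7 (Bounds uniform in the order).** *There are absolute constants $c_0,R_0>0$ such that the following hold.*

*(a) For $k\ge1$ and real $z,u$, we have $|p_k'(z,u)-g(z+u)|\le|u|^k$.*

*(b) For $k\ge3$ and $\epsilon\in\{\pm1\}$, there is a set $I_{k,\epsilon}\subset[-R_0,R_0]$ of measure at least $c_0$ on which $p_k'(z,\epsilon v)\ge c_0(1+v^2)$ for all $v\ge0$.*

*(c) For $k\ge1$ and $\nu\in\{\pm1\}$, there are a sign $\epsilon$ and a set $I'_{k,\nu}\subset[-R_0,R_0]$ of measure at least $c_0$ on which $\nu\,[p_k'(z,\epsilon v)-g(z+\epsilon v)]\ge(c_0v)^k$ for all $0\le v\le c_0$.*

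*Proof.* The partial fraction expansion of $g$ is
$$g(z)=\frac12+\sum_{l=1,3,5,\dots}2\,\mathrm{Re}\,\frac1{z-\mathrm i\pi l}. \tag{2}$$
Put $\zeta_l=\mathrm i\pi l-z$. Summing a finite geometric series in each term gives
$$p_k'(z,u)-g(z+u)=\sum_{l=1,3,5,\dots}2\,\mathrm{Re}\,\frac{(u/\zeta_l)^k}{\zeta_l-u}. \tag{3}$$
Both $|\zeta_l|$ and $|\zeta_l-u|$ are at least $\pi l$, which proves (a).

*Orders $k\ge11$.* Fix signs $\epsilon,\nu$, and let $|z|\le1$ and $u=\epsilon v$ with $v\ge0$. The argument of $\zeta_1-u$ lies in a fixed interval of length $\pi/2+\arctan(1/\pi)<1.88$. Let $\phi_\epsilon$ be its midpoint. Call $z$ *good* if the argument of $\nu(\epsilon/\zeta_1)^k$ is within $0.1$ of $\phi_\epsilon$ modulo $2\pi$.

For good $z$, the argument of $\nu(u/\zeta_1)^k/(\zeta_1-u)$ is within $1.04<\pi/3$ of zero. So $\nu$ times the first term of (3) is at least $M=v^k|\zeta_1|^{-k}|\zeta_1-u|^{-1}$. Since $|\zeta_l-u|\ge|\zeta_1-u|$ and $|\zeta_1/\zeta_l|\le1.05/l$, the other terms total at most $M/2$ in absolute value. As $|\zeta_1|\le4$, we obtain
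$$\nu\,[p_k'(z,\epsilon v)-g(z+\epsilon v)]\ge\frac{(v/4)^k}{2(4+v)}\qquad(v\ge0).$$
This gives the inequality in (c). With $\nu=1$, it gives $p'_k\ge g(-5)$ for $v\le4$ and $p_k'\ge v^2/256$ for $v\ge4$, which is the inequality in (b).

On $[-1,1]$, the map $z\mapsto\arg\zeta_1$ is monotone, has slope at most $1/\pi$, and covers an interval longer than $0.6$. Thus $k\arg\zeta_1$ makes at least $0.6k/(4\pi)$ full turns. Each turn contains good points of measure at least $0.2\pi/k$, so the good set has measure at least $0.03$.

*Orders $k\le10$.* There are finitely many of these, so the constants may depend on $k$. For $j\ge2$, the function $g^{(j)}$ is nonzero, vanishes at infinity and has integral zero. It therefore takes both signs.

For (b), let $z_*$ maximize $\epsilon^{k-1}g^{(k-1)}$. The maximum is positive. By Lagrange's form of the remainder, for some $\xi$,
$$p_k'(z_*,\epsilon v)-g(z_*+\epsilon v)=\epsilon^{k-1}\big[g^{(k-1)}(z_*)-g^{(k-1)}(\xi)\big]\frac{v^{k-1}}{(k-1)!}\ge0 .$$
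So $p_k'(z_*,\epsilon v)$ is positive for $v\ge0$ and has a positive leading coefficient. It is then bounded below by a positive multiple of $1+v^{k-1}$. By continuity of the coefficients, the same holds for $z$ near $z_*$.

For (c), the bracket equals $-\epsilon^kg^{(k)}(\xi)v^k/k!$ with $|\xi-z|\le v$. There is an interval on which $-\nu\epsilon^kg^{(k)}$ is bounded below by a positive constant: for $k=1$ take $\epsilon=-\nu$, and for $k\ge2$ take $\epsilon=1$. The middle half of this interval works. ∎

### B.2 Basic properties of the flows

From now on, $c$ and $C$ are positive constants that depend only on $\delta$ and the training set, and may change between lines.

**The good event.** The Rademacher contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12), applied to the $1$-Lipschitz function $\sigma-\sigma(0)$, gives
$$\mathbb E\sup_x\Big|\sum_ra_r\sigma(w_{r,0}^\top x)\Big|\le\sigma(0)\sqrt m+2\,\mathbb E\Big\|\sum_ra_rw_{r,0}\Big\|_2\le(1+2\sqrt d)\sqrt m .$$
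Since $\kappa\le\sqrt m$, there is a constant $B$ such that $\sup_x|f_{W_0}(x)|\le B$ with probability at least $1-\delta/2$. The initial loss then satisfies $c\le L_0\le C$.

A *type* is a set of values of $(a_r,w_{r,0})$. Each proof below uses at most $2n+2$ types, each of probability at least $c$. By Chebyshev's inequality, for $m\ge m_0$ and with probability at least $1-\delta/2$, the fraction of neurons of each type is at least half its probability. We work on these two events.

Write $z_{ri}=w_{r,0}^\top x_i$. If the inputs are linearly independent, then $(z_{ri})_{i\le n}$ has density at least $c$ on $[-R_0,R_0]^n$. The types built from Lemma 7 therefore have probability at least $c$, uniformly in $k$.

**Coordinates.** Consider any one of the flows, with model $f$, loss $L$, displacement $\Delta=W-W_0$ and margins $q_i=y_if(x_i)$. For the full network, read $p_k(z,u)$ as $\sigma(z+u)$. Define
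$$\alpha_i(t)=\frac1\kappa\int_0^t\frac{dt'}{1+e^{q_i}},\qquad \tau=\sum_i\alpha_i,\qquad s=\frac1\kappa\log\frac{L_0}{L}.$$
Here $\alpha_i$ is the accumulated weight of example $i$, and $s$ is a smoothed margin.

Put $\epsilon_{ri}=a_ry_i$ and $v_{ri}=\epsilon_{ri}\Delta_r^\top x_i$. The flow can be written as
$$\Delta_r=\sum_i\beta_{ri}\,\epsilon_{ri}x_i,\qquad \dot\beta_{ri}=p_k'(z_{ri},\epsilon_{ri}v_{ri})\,\dot\alpha_i,\qquad v_{ri}=\sum_jK_{ij}\beta_{rj}, \tag{4}$$
where $\beta_{ri}(0)=0$ and $K_{ij}=y_iy_jx_i^\top x_j$. Any two points in the support of the task satisfy $yy'x^\top x'\ge2(4/5)^2-1>1/4$. In particular, $1/4\le K_{ij}\le1$ and $K_{ii}=1$.

**Lemma 8 (Loss, movement and margins).** *For all $t>0$,*
$$\frac L{1+L}\le\kappa\dot\tau\le L,\qquad \dot L=-\kappa^2\|\dot W\|^2,\qquad tL\le C\kappa\tau,\qquad \|\Delta\|^2\le Cs\tau,\qquad q_i\ge\kappa s-C. \tag{5}$$
*Moreover, there is a constant $C_1$ such that the conclusion of Theorem 3(c) holds whenever $s\ge\|\Delta\|+C_1$.*

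*Proof.* If $\ell_i$ is the loss on example $i$, then $\kappa\dot\alpha_i=1-e^{-\ell_i}$ lies between $\ell_i/(1+\ell_i)$ and $\ell_i$. This gives the first claim. The second is the chain rule. Since $L$ decreases, $tL\le\int_0^tL\le(1+L_0)\kappa\tau$, which is the third.

Next, $\|\dot W\|^2=\dot sL/\kappa\le(1+L_0)\dot s\dot\tau$. Taking square roots, integrating and applying Cauchy–Schwarz gives the fourth claim. The fifth follows from $e^{-q_i}=e^{\ell_i}-1\le e^{L_0}L$.

Finally, $\sigma(z)-\sigma(-z)=z$ implies $p_k(z,u)-p_k(-z,-u)=z+u$. Hence $|f(x)-f(-x)|\le2B+\kappa\|\Delta\|$, and
$$y_if(-x_i)\ge\kappa(s-\|\Delta\|)-C.$$
If $s\ge\|\Delta\|+C_1$ with $C_1$ large, both $y_if(x_i)$ and $y_if(-x_i)$ are positive. ∎

### B.3 Proof of Theorem 3

**Step 1: full and linearized training.** For these two flows $0<p_k'\le1$, so every $\beta_{ri}$ increases. Also $\kappa\|\dot W\|\le\kappa\dot\tau\le L$. Thus $\dot L\ge-L^2$, which gives $L\ge c/(1+t)$ and $\kappa\tau\ge c\log(1+t)$.

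Let $S_r=\sum_i\beta_{ri}$, so that $\|\Delta_r\|_2\le S_r$. We use the two types given by $\|w_{r,0}\|_2\le1$ and a fixed sign of $a_r$. Since $g(z)\ge e^{-|z|}/2$, these neurons satisfy $\dot S_r\ge ce^{-S_r}\dot\tau$, and so $S_r\ge\log(1+c\tau)$.

Take any $(x,y)$ in the support of the task. Every neuron satisfies $a_ry\Delta_r^\top x\ge S_r/4\ge0$, so its contribution to $yf(x)$ has not decreased since initialization. If $a_r=y$ and $\|w_{r,0}\|_2\le1$, convexity of $p_k$ in $u$ shows that the contribution has increased by at least $\frac\kappa mg(-1)S_r/4$. Therefore
$$yf(x)\ge-B+c\kappa\log\Big(1+\frac{c\log(1+t)}\kappa\Big). \tag{6}$$
The right side increases with $\kappa\ge1$, so it is positive for all $t\ge C$. This proves (a).

By Theorem 1 and Lemma 8, parts (b) and (c) will follow once we show that $L\to0$ and that $s\ge\|\Delta\|+C_1$ for all $t\ge e^{C\kappa}$.

**Step 2: orders $k\ge3$.** Take a neuron with $z_{ri}\in I_{k,\epsilon_{ri}}$ for every $i$. Whenever all of its $v_{ri}$ are nonnegative, Lemma 7(b) and (4) make every $\dot\beta_{ri}$ positive, and hence every $\dot v_{ri}$ positive. So the $v_{ri}$ stay nonnegative, and
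$$\dot v_{ri}\ge\dot\beta_{ri}\ge c_0(1+v_{ri}^2)\,\dot\alpha_i .$$
Integrating gives $c_0\alpha_i\le\arctan v_{ri}<\pi/2$. Thus $\tau\le C$ for all time.

By (5), we get $L\le C\kappa/t\to0$ and $\|\Delta\|\le C\sqrt s$. The first bound gives $s\ge\kappa^{-1}\log t-C$. Hence $s\ge\|\Delta\|+C_1$ for all $t\ge e^{C\kappa}$.

**Step 3: order $k=2$, exponential growth.** Now $p_2'(z,u)=g(z)+g'(z)u$, with $0<g'(z)\le e^{-|z|}$. Let $T\ge2$ be a large constant, to be fixed below. Until then, $c$ and $C$ do not depend on $T$.

Call neuron $r$ *dedicated to $i$* if $a_r=y_i$, $|z_{ri}|\le1$, and $|z_{rj}|\ge\log(16T)$ for all $j\ne i$. Choose a unit vector $\omega\perp x_i$ with $\omega^\top x_j\ne0$ for all $j\neq i$. Every weight within distance $1$ of $(C\log T)\,\omega$ meets the conditions on the $z_{rj}$. So this type has probability at least $ce^{-C\log^2T}$.

For a dedicated neuron, let $P=\sum_j\int_0^t(\dot\beta_{rj})_+$ and $N=\sum_j\int_0^t(\dot\beta_{rj})_-$. By (4), we have $v_{ri}\ge P/4-N$, and $|v_{rj}|\le P+N$ for all $j$. On any initial interval where $v_{ri}\ge0$ and $\tau\le T$, we have $\dot\beta_{ri}>0$, and hence
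$$\dot N\le\frac{P+N}{16T}\,\dot\tau .$$
Since $P+N$ increases, $N\le(P+N)/16$, which gives $v_{ri}\ge P/6$. As $\dot v_{ri}(0)>0$ and $P>0$ at positive times, these bounds persist as long as $\tau\le T$. It follows that $\dot P\ge\dot\beta_{ri}\ge c(1+P)\dot\alpha_i$, and so
$$\|\Delta_r\|_2\ge v_{ri}\ge(e^{c\alpha_i}-1)/6 .$$

If $\tau$ reaches $T$, then some $\alpha_i$ is at least $T/n$. At that moment, (5) gives
$$s\ge\frac{\|\Delta\|^2}{CT}\ge\frac cT\,e^{-C\log^2T}\,(e^{cT/n}-1)^2>T^2$$
if $T$ is large. So $\tau<T$ as long as $s\le T^2$.

During this period, $tL\le C\kappa T$ forces $t\le C\kappa Te^{\kappa T^2}$. Hence $s$ reaches $T^2$ at some time $t_1\le C\kappa Te^{\kappa T^2}$. If $T$ is large, then at time $t_1$ we have $L\le1/2$ and $\|\Delta\|\le CT^{3/2}\le s/8$.

**Step 4: order $k=2$, persistence.** Let $F_i=q_i/\kappa$, and take gradients in the inner product of $\|\cdot\|$, so that $\dot W=\sum_i\dot\alpha_i\nabla F_i$. Each $F_i$ is a quadratic polynomial in $\Delta$. Its constant term is at most $B$ and its linear term is at most $\|\Delta\|$ in absolute value.

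Suppose that $t\ge t_1$ and $\|\Delta\|\le s/4$. Euler's identity and (5) give, for large $T$,
$$\langle\nabla F_i,\Delta\rangle\ge2s-C-\|\Delta\|\ge\tfrac32s .$$
Since $L\le1/2$, this yields $\|\dot W\|\,\|\Delta\|\ge\frac32s\dot\tau\ge sL/\kappa$. Therefore
$$\frac{\dot s}s=\frac{\kappa\|\dot W\|^2}{sL}\ge\frac{\|\dot W\|}{\|\Delta\|}\ge\frac d{dt}\log\|\Delta\| .$$
So $\|\Delta\|/s$ cannot increase, and $\|\Delta\|\le s/8$ for all $t\ge t_1$. Then $\kappa\|\dot W\|\ge L$, which gives $\dot L\le-L^2$ and $L\to0$.

Finally, fix $T$ large enough for all of the above and with $7T^2/8\ge C_1$. Then $s\ge\|\Delta\|+C_1$ for all $t\ge t_1$, and $t_1\le e^{C\kappa}$. ∎

## Appendix C: Proof of Theorem 4

We keep the notation and the good event of Appendix B. Plain symbols refer to the full network, and hats refer to the order-$k$ model along its own flow.

Let $F_i(W)=y_if_W(x_i)/\kappa$. In the inner product of $\|\cdot\|$, the gradient $\nabla F_i$ has norm at most $1$ and is $1$-Lipschitz. Define
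$$G(W)\xi=\sum_i\xi_i\nabla F_i(W),\qquad \Theta(W)=G(W)^*G(W).$$
The two flows are $\dot W=G(W)\dot\alpha$ and $\dot{\hat W}=\hat G\dot{\hat\alpha}$.

Linear independence of the inputs, applied to the neurons with $\|w_{r,0}\|_2\le1$, gives $\Theta(W_0)\succeq cI$. Hence $\Theta\succeq cI$ on a ball of constant radius around $W_0$.

**Step 1: both flows move slowly.** Let $\tau_0\le1/4$ be a small constant, and suppose that $\hat\tau\le\tau_0$. By Lemma 7(a), $|p_k'|\le2$ for $|u|\le1$, so $\|\hat\Delta_r\|_2\le2\hat\tau$ for every $r$. The same lemma gives
$$\|\hat G-G(\hat W)\|\le C(2\hat\tau)^k. \tag{7}$$
Thus $cI\preceq\hat\Theta\preceq CI$ if $\tau_0$ is small, uniformly in $k$.

By (5), $-\dot{\hat L}$ lies between $c\hat L^2$ and $C\hat L^2$. So $\hat L$ is of order $1/(1+t)$, and $ch_t\le\hat\tau\le Ch_t$. The same argument applies to the full flow. For $h_t\le c$, both $\tau$ and $\hat\tau$ are therefore at most $\tau_0$ and of order $h_t$.

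**Step 2: an auxiliary path.** We construct weights at which the *full* network has the same training margins as the Taylorized model. Let $V_0=W_0$ and
$$\dot V=G(V)\,\Theta(V)^{-1}\hat\Theta\,\dot{\hat\alpha}.$$
Since $\|\dot V\|\le C\dot{\hat\tau}$, this path stays in the ball where $\Theta\succeq cI$ if $\tau_0$ is small. By construction, $\frac d{dt}F(V)=\hat\Theta\dot{\hat\alpha}=\frac d{dt}\hat F$. Hence $F_i(V)=\hat F_i$ for all $i$.

By (7), $G(V)-\hat G$ and $\Theta(V)-\hat\Theta$ have norms at most $C(\|V-\hat W\|+(2\hat\tau)^k)$. It follows that
$$\|\dot V-\dot{\hat W}\|+\|\dot V-G(V)\dot{\hat\alpha}\|\le C\big(\|V-\hat W\|+(2\hat\tau)^k\big)\dot{\hat\tau}.$$
Gronwall's inequality now gives
$$\|V-\hat W\|\le C(2\hat\tau)^{k+1},\qquad \|\dot V-G(V)\dot{\hat\alpha}\|\le C(2\hat\tau)^k\dot{\hat\tau}. \tag{8}$$

**Step 3: upper bounds.** Let $D=\|W-V\|$. Both $\langle\nabla F_i(W),W-V\rangle$ and $\langle\nabla F_i(V),W-V\rangle$ are within $D^2$ of $F_i(W)-F_i(V)$. By (8),
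$$\frac12\frac d{dt}D^2\le\sum_i(\dot\alpha_i-\dot{\hat\alpha}_i)\big(F_i(W)-F_i(V)\big)+(\dot\tau+\dot{\hat\tau})D^2+C(2\hat\tau)^k\dot{\hat\tau}D .$$
The rates $\dot\alpha_i$ and $\dot{\hat\alpha}_i$ are the values of the same decreasing function at $F_i(W)$ and $F_i(V)$, so the sum is nonpositive. Gronwall's inequality gives $D\le C(2\hat\tau)^{k+1}$. With (8), this yields $\|W-\hat W\|\le(Ch_t)^{k+1}$.

Integrating Lemma 7(a) in $u$, we get for every unit vector $x$ that
$$|f_t(x)-f_t^{(k)}(x)|\le\kappa\|W-\hat W\|+\kappa(2\hat\tau)^{k+1}\le\kappa(Ch_t)^{k+1}.$$
For small $h_t$ this is at most $\kappa(Ch_t)^2$. Combining it with (6) gives $yf_t^{(k)}(x)\ge-B+c\log(1+t)$ on the support of the task. So the test error is zero if also $t\ge C$.

**Step 4: lower bound.** Fix $i$. Put
$$\gamma=\hat\alpha_i-\alpha_i,\qquad \Gamma_t=\sup_{t'\le t}|\gamma(t')|,\qquad E_t=\sup_{t'\le t}\|W_{t'}-\hat W_{t'}\| .$$
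For a neuron $r$, abbreviate $z=z_{ri}$, $u=\Delta_r^\top x_i$ and $\hat u=\hat\Delta_r^\top x_i$. By (4),
$$\hat\beta_{ri}-\beta_{ri}=\underbrace{\int_0^tg(z+u)\,d\gamma}_{\rm I}+\underbrace{\int_0^t[g(z+\hat u)-g(z+u)]\,d\hat\alpha_i}_{\rm II}+\underbrace{\int_0^t[p_k'(z,\hat u)-g(z+\hat u)]\,d\hat\alpha_i}_{\rm III}.$$

Choose $\nu\in\{\pm1\}$ with $\nu\gamma(t)=|\gamma(t)|$, and let $\epsilon$ be the sign from Lemma 7(c). Consider the type defined by $\epsilon_{ri}=\epsilon$, $z_{ri}\in I'_{k,\nu}$, and $|z_{rj}|\le R_0$ for all $j$. For neurons of this type, we bound the three terms as follows.

- Integration by parts and $|\dot u|\le\dot\tau$ give $\nu\,\mathrm I\ge g(-R_0-1)\,|\gamma(t)|-\tau_0\Gamma_t$.
- We have $|\mathrm{II}|\le\int_0^t\|\hat w_r-w_r\|_2\,d\hat\alpha_i$. The type contains at least $cm$ neurons, so the average of this bound over the type is at most $CE_t$.
- For small $\tau_0$, Lemma 7(a) gives $\dot{\hat\beta}_{rj}\ge c\,\dot{\hat\alpha}_j$ for all $j$. Hence $c\hat\alpha_i\le\hat v_{ri}\le2\tau_0\le c_0$. Lemma 7(c) then gives $\nu\,\mathrm{III}\ge\int_0^t(c\hat\alpha_i)^k\,d\hat\alpha_i$, which is at least $(c\hat\alpha_i(t))^{k+1}$ after decreasing $c$.

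By linear independence, $|\hat\beta_{ri}-\beta_{ri}|\le C\|\hat w_r-w_r\|_2$. Averaging over the type, we obtain
$$g(-R_0-1)\,|\gamma(t)|+(c\,\hat\alpha_i(t))^{k+1}\le CE_t+\tau_0\Gamma_t .$$
This holds at all earlier times as well. If $\tau_0\le g(-R_0-1)/2$, taking the supremum gives $\Gamma_t\le CE_t$, and then $(c\hat\alpha_i(t))^{k+1}\le CE_t$. Some $i$ satisfies $\hat\alpha_i(t)\ge\hat\tau(t)/n\ge ch_t$, which proves the lower bound. ∎

## Appendix D: Proof of Theorem 5

Let $z_r(x)=w_{r,0}^\top x+b_{r,0}$. Almost surely, the $w_{r,0}$ are nonzero and pairwise non-parallel. A unit direction $U$ in parameter space defines real affine functions $u_r(x)$, not all zero. The degree-$k$ term in this direction is a positive multiple of
$$H_{k,U}(x)=\sum_ra_r\,\sigma^{(k)}(z_r(x))\,u_r(x)^k .$$

As in Appendix A, every limit point of the test error as $\|\theta\|\to\infty$ lies between $\mathbb P(yH_{k,U}<0)$ and $1-\mathbb P(yH_{k,U}>0)$ for some unit $U$. By compactness, it suffices to show that both probabilities tend to $1/2$ along any sequence with $k\to\infty$ and $U_k\to U$. We write $u_{r,k}$ and $u_r$ for the affine functions of $U_k$ and $U$.

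**Step 1: high derivatives oscillate.** Put $(\chi,j)=(\pi,0)$ for softplus, and $(\chi,j)=(\pi/2,1)$ for $\tanh z=2g(2z)-1$. Differentiating (2), we see that the nearest pair of poles dominates. Uniformly for bounded real $z$,
$$\sigma^{(k)}(z)=A_k\,|z+\mathrm i\chi|^{-k-j}\big[\cos\big((k+j)\vartheta(z)\big)+o(1)\big], \tag{9}$$
where $\vartheta(z)=\arg(z+\mathrm i\chi)$ and $A_k\ne0$ is a real constant.

**Step 2: one neuron dominates at almost every input.** Let $\rho_r=u_r^2/(z_r^2+\chi^2)$. We claim that $\rho_r\not\equiv\rho_{r'}$ on the sphere whenever $r\ne r'$ and $u_r\not\equiv0$. Suppose instead that
$$u_r^2\,(z_{r'}^2+\chi^2)=u_{r'}^2\,(z_r^2+\chi^2)\quad\text{on }\mathbb S^{d-1}.$$

Put $\omega=w_{r,0}/\|w_{r,0}\|_2$ and $x=\omega\cos\phi+e\sin\phi$, where $e\perp\omega$ is a real unit vector. Both sides are entire in $\phi$, so the identity extends to complex $\phi$. Choose $\phi$ with $z_r(x)=\mathrm i\chi$. This choice does not depend on $e$, and $\cos\phi$ is not real, so $\sin\phi\neq0$. Then
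$$u_r(x)^2\,(z_{r'}(x)-\mathrm i\chi)\,(z_{r'}(x)+\mathrm i\chi)=0\quad\text{for all }e .$$

Since $d\ge3$, the vectors $e$ form a connected sphere, and by analyticity one factor vanishes for all $e$. The last two factors are not constant in $e$, because $w_{r',0}$ is not parallel to $\omega$. If $u_r(x)$ vanishes for all $e$, its linear part is a real multiple of $\omega$. As $\cos\phi$ is not real, this forces $u_r\equiv0$, which proves the claim.

By analyticity, for almost every $x$ the maximum of $\rho_r(x)$ over $r$ is positive and attained by a single neuron.

**Step 3: the sign is balanced.** Split the pairs $(x,y)$ into finitely many pieces according to the maximizing neuron $r$, the sign of $u_r(x)$, and the label $y$. On each piece, the other neurons are exponentially smaller than the amplitude of neuron $r$ as $k\to\infty$. So (9) gives, pointwise,
$$yH_{k,U_k}(x)=\frac{y\,a_rA_k\,u_{r,k}(x)^k}{|z_r(x)+\mathrm i\chi|^{k+j}}\big[\cos\big((k+j)\vartheta(z_r(x))\big)+o(1)\big].$$
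At each point, the sign of the prefactor eventually equals a sign that depends only on $k$ and the piece.

Conditionally on a piece of positive probability, $\vartheta(z_r(x))$ has a density. By the Riemann–Lebesgue lemma, $(k+j)\vartheta(z_r(x))$ modulo $2\pi$ converges in law to the uniform distribution. The bracket is therefore positive with probability tending to $1/2$, and negative with probability tending to $1/2$. Summing over the pieces completes the proof. ∎
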